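# Log-Gases with a Smooth Background are Asymptotically Equivalent to White Noise under the Riesz Transform

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe one configuration of a Riesz gas on the $d$-dimensional torus, at a fixed and known temperature. The background density is unknown, bounded away from zero, and lies in a Sobolev ball of sufficiently high order. For the logarithmic interaction, in every dimension and at every temperature, this experiment is asymptotically equivalent to observing the Riesz transform of order $\gamma=d/2$ of the density in Gaussian white noise. This covers the two-dimensional Coulomb gas. Equivalence also holds for $d/2<\gamma<d$. For $0<\gamma<d/2$, which includes the three-dimensional Coulomb gas, we prove one direction: the white noise data can be simulated from the gas. On sufficiently smooth classes, the pointwise adaptive constant of Klemelä and Tsybakov is therefore attained from one configuration for all $0<\gamma<d$, and it cannot be improved when $\gamma\ge d/2$.

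**Mathematics Subject Classifications:** 62B15, 62G20, 60K35

**Key Words:** Adaptive estimation, Asymptotic equivalence, Coulomb gas, Exact constants, Gaussian white noise, Log-gas, Riesz transform.

**Short title:** Gases and the Riesz transform

## 1 Introduction

Let $\mathbf T=\mathbf R^d/\mathbf Z^d$ and $0<\gamma<d$. The periodic Riesz transform, or Riesz potential, $R_\gamma$ multiplies the $k$th Fourier coefficient of a function by $|2\pi k|^{-\gamma}$ for $k\neq0$ and annihilates constants. Klemelä and Tsybakov (2004), working on $\mathbf R^d$, found the exact constant for pointwise adaptive estimation in the model

$$dY(x)=(R_\gamma f)(x)\,dx+\varepsilon\,dW(x). \tag{1}$$

Their work extends Tsybakov (1998) and Klemelä and Tsybakov (2001).

A white noise model matters because of the experiments that it represents. For direct observations these include regression (Brown and Low (1996)) and independent sampling from a density (Nussbaum (1996)). We ask which kind of sampling from a density is represented by (1). The answer proposed here is sampling with long-range repulsion.

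Let $g$ be the convolution kernel of $R_\gamma^2$, and put

$$\sigma=d-2\gamma,\qquad n=N^{1/d},\qquad b=\beta n^{-\sigma},\qquad \varepsilon=b^{-1/2}N^{-1},$$

where $\beta>0$ is a fixed, known inverse temperature. We observe points $x_1,\dots,x_N\in\mathbf T$ whose law $P_f$ has density proportional to

$$\exp\Big\{-b\sum_{i<j}g(x_i-x_j)+bN\sum_i (g*f)(x_i)\Big\}. \tag{2}$$

This is the Riesz gas with background density $f$. In this scaling the interaction between neighbouring particles does not vanish as $N\to\infty$.

The kernel $g$ is smooth away from zero. Near zero it differs by a smooth function from a multiple of $|z|^{-\sigma}$, or of $|z|^{-\sigma}\log|z|$ if $\sigma\in\{0,-2,\dots\}$. Thus $\gamma=1$ gives the Coulomb gas and $\gamma=d/2$ gives the log-gas. For $d=2$ the two coincide.

For sufficiently smooth, positive $f$ we obtain the following.

- For all $0<\gamma<d$, the data (1) can be simulated from (2), with a total variation error that decreases as a power of $N$.
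- For $d/2\le\gamma<d$ the reverse simulation is also possible. The two experiments are then asymptotically equivalent in the sense of Le Cam (1986), so their attainable risks agree asymptotically in all decision problems with bounded loss.

Neither statement restricts the dimension or the temperature, and no mixing or absence of phase transitions is assumed.

Asymptotic equivalence is known for several dependent models, such as ergodic diffusions (Dalalyan and Reiß (2007)) and stationary Gaussian sequences (Golubev, Nussbaum and Zhou (2010)). For gases, the closest results are central limit theorems for linear statistics. Johansson (1998) treated the log-gas on the line. For the planar Coulomb gas, Ameur, Hedenmalm and Makarov (2015) treated the determinantal temperature, while Leblé and Serfaty (2018) and Bauerschmidt, Bourgade, Nikula and Yau (2019) treated all temperatures. Serfaty (2023) obtained a theorem for Coulomb gases in higher dimension under assumptions on the free energy. See also Boursier (2021) for one-dimensional Riesz gases, Peilen and Serfaty (2025) for a range of super-Coulombic interactions, and Delgadino, Gvalani and Rosenzweig (2026) for mean-field temperatures. We know of no earlier central limit theorem for log-gases at fixed temperature in dimension $d\ge3$.

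Like most of these papers, we start from integration by parts, known as the loop equation or Ward identity. It writes a linear statistic as a score plus a quadratic term, which we call the stress. We show that the score is always nearly Gaussian, and this gives the first simulation. The second requires concentration of the stress. At general temperature in the plane, concentration was obtained from expansions of the free energy. We give a direct argument that works in every dimension: we resample the particles in thin layers, shear the slabs between the layers, and apply the Gibbs variational principle.

## 2 Definition of the estimator and the results

**Scale of classes.** Fix $0<\varrho<1$. For $s>0$ and $L>0$ let

$$\mathcal F_{s,L}=\Big\{f:\ \int f=1,\ f\ge\varrho,\ \sum_k|2\pi k|^{2s}|\hat f(k)|^2\le L^2\Big\}.$$

Denote by $\mathcal G_N$ and $\mathcal W_N$ the experiments (2) and (1) on $\mathbf T$, with $f\in\mathcal F_{s,L}$. The deficiency $\delta(\mathcal G_N,\mathcal W_N)$ is the infimum, over Markov kernels, of the largest total variation error made in simulating (1) from (2). The reverse deficiency is defined in the same way.

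**Coordinates.** Write $X=\sum_i\delta_{x_i}$ and $X(\varphi)=\int\varphi\,dX$. Let $e_k$, $k\in\mathbf Z^d\setminus\{0\}$, be the real orthonormal trigonometric system. Put

$$\varphi_k=b^{1/2}|2\pi k|^{-\gamma}e_k,\qquad S_k=X(\varphi_k),\qquad \theta_k=N\int f\varphi_k .$$

Then $u_f:=bN\,g*f=\sum_k\theta_k\varphi_k$, so (2) is an exponential family with parameters $\theta_k$ and statistics $S_k$. Model (1) amounts to observing the $\theta_k$ with independent standard normal errors.

Let $K=N^\nu$, where $\nu>0$ is small, and let $I=\{k:0<|k|\le K\}$. The vectors $S$ and $\theta$ are indexed by $I$. For $y\in\mathbf R^I$ put $f_y=1+\varepsilon\sum_{k\in I}|2\pi k|^\gamma y_ke_k$. Thus $f_\theta$ is the Fourier truncation of $f$.

**Estimator of the coordinates.** For a vector field $v$, let $D_v=v(x)\cdot\nabla_x+v(y)\cdot\nabla_y$ act on functions of two points. In particular,
$$D_vg(x,y)=\nabla g(x-y)\cdot(v(x)-v(y)).$$
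Define

$$\tilde f=f_S,\qquad V_k=\varepsilon|2\pi k|^{\gamma-2}\nabla e_k,\qquad w_k=V_k/\tilde f,$$

$$B_k=\frac b2\sum_{i\ne j}D_{w_k}g(x_i,x_j)-X(\operatorname{div}w_k),\qquad M_{kl}=X(w_k\cdot\nabla\varphi_l),\qquad k,l\in I.$$

Set $\hat\theta=M^{-1}B$ if $\min\tilde f\ge\varrho/2$, $\|M-\mathrm{Id}\|\le1/2$ and $|M^{-1}B|\le N^2$. Otherwise set $\hat\theta=0$. This is a weighted score matching estimator; see Hyvärinen (2005), and Baddeley and Dereudre (2013) for Gibbs point processes.

**Optimal constant.** Fix $p>0$ and a multi-index $\alpha$ of order $r$, and let $T(f)=f^{(\alpha)}(0)$. Put

$$q=r+\gamma+d/2,\qquad \mu=\frac q{s+\gamma},\qquad I_\alpha=(2\pi)^{-d}\int_{|\xi|=1}\xi^{2\alpha}\,d\xi ,$$

where $d\xi$ is surface measure (counting measure if $d=1$). Define

$$\psi_{s,L}=\Big(\frac{\pi I_\alpha}{2q\sin\pi\mu}\Big)^{1/2}L^{\mu}\Big(\frac{2p\mu^2}{1-\mu}\,\varepsilon^2\log\varepsilon^{-1}\Big)^{(1-\mu)/2}.$$

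This is the normalizing factor of Klemelä and Tsybakov (2004), with their beta function evaluated. For a possibly randomized estimator $T_N$ based on the gas, let

$$\mathcal R_{s,L}(T_N)=\sup_{f\in\mathcal F_{s,L}}E_f|T_N-T(f)|^p.$$

**The results.**

**Theorem 1.** *Let $d\ge1$ and $0<\gamma<d$. There are $s_0<\infty$ and $c>0$, depending only on $d$ and $\gamma$, such that for all $\beta>0$, $L>0$ and $s\ge s_0$,*

$$\delta(\mathcal G_N,\mathcal W_N)=O(N^{-c}). \tag{3}$$

*If $\gamma\ge d/2$, then also*

$$\delta(\mathcal W_N,\mathcal G_N)=O(N^{-c}). \tag{4}$$

**Theorem 2.** *Let $0<\gamma<d$ and $\beta>0$. There is $s_*=s_*(d,\gamma,r,p)$ with the following properties.*

*(i) There is an estimator $T_N^*$, not depending on $(s,L)$, such that for each fixed $s\ge s_*$ and $L>0$,*
$$\limsup_{N\to\infty}\mathcal R_{s,L}(T^*_N)\,\psi_{s,L}^{-p}\le1.$$

*(ii) Let $\gamma\ge d/2$. Suppose that $\limsup_N\mathcal R_{s,L}(T_N)\psi_{s,L}^{-p}<1$ for some $s\ge s_*$ and $L>0$. Then there are $s'>s$ and $c'>0$ such that $\mathcal R_{s',L}(T_N)\psi_{s',L}^{-p}\ge N^{c'}$ for all large $N$.*

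The proofs are in Section 4.

**Remark 1. A central limit theorem.** Let $\gamma=d/2$, so that $g(z)+c_d\log|z|$ is smooth near zero for some $c_d>0$. Put

$$\Psi_k(f)=\beta^{-1/2}\Big(\frac{\beta c_d}{2d}-1\Big)|2\pi k|^{d/2}\int e_k\log f. \tag{5}$$

For small $\nu$ and large $s$, Lemma 4 and (15) below show that $S-\theta-\Psi(f)$ is within $O(N^{-c})$ of a standard normal vector in Wasserstein distance. This holds for all $d$ and $\beta$.

**Remark 2. Limitations.** We do not prove (4) for $\gamma<d/2$. The value of $s_0$ given by the proof is large, and we do not determine the smallest admissible one.

Some smoothness is necessary. Let $s<d/2$, take $a>0$ small, and apply Lemma 1 at $f=1$. Averaging over a shell gives a frequency with $|k|\asymp N^an$ and $E_1|\hat X(k)|^2=O(N\log N)$. Hence $E_1S_k^2\to0$. The function $1+\varepsilon|2\pi k|^\gamma e_k$ belongs to $\mathcal F_{s,L}$ for large $N$. Under $f=1$, its log-likelihood ratio is $S_k$ plus a constant in (2), but it has law $\mathcal N(-1/2,1)$ in (1). Equivalence therefore fails for $s<d/2$.

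## 3 Preliminary lemmas

We write $\|\cdot\|_j$ for the $C^j$ norm and $E$ for $E_f$. Put $m_0=4d+2$ and $m=12d+8$, and assume that $s\ge m+d+10/\nu$. Then

$$\|f\|_m\le C,\quad \|f-f_\theta\|_m\le CN^{-10},\quad \|u_f-u_{f_\theta}\|_1+\Big(\sum_{|k|>K}\theta_k^2\Big)^{1/2}\le CN^{-8}. \tag{6}$$

Constants $C$ and $C_j$ do not depend on $N$ or on $f\in\mathcal F_{s,L}$. Exponents denoted by $A$ depend only on $d$. Both may change from line to line, and $N$ is large.

Let $F=X-Nf\,dx$. For a kernel $H(x,y)$ put

$$Q[H]=\iint_{x\ne y}H\,dF\,dF .$$

The density (2) is proportional to $\exp(-bQ[g]/2)$.

With $p_t$ the heat kernel of $\mathbf T$, split $g=g_<+g_>$, where

$$g_<=\Gamma(\gamma)^{-1}\int_0^{n^{-2}}t^{\gamma-1}p_t\,dt .$$

Then $g_<\ge0$ and $\int g_<\le Cn^{-2\gamma}$. The function $g_>$ is smooth. Its Fourier coefficients are nonnegative for $k\ne0$, and at least $C^{-1}|k|^{-2\gamma}$ for $0<|k|\le n$. If $\sigma\ge0$, then $|g_>|\le Cn^\sigma\log N$. Define

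$$\mathcal E=N+b\sum_{0<|k|\le n}|k|^{-2\gamma}|\hat F(k)|^2+b\sum_{i\ne j}g_<(x_i-x_j).$$

**Lemma 1.** *(i) $E\mathcal E^j\le C_j(N\log N)^j$ for all $j\ge1$.*

*(ii) The sum of $|\hat X(k)|^2$ over any ball of radius $n$ is at most $CN\mathcal E$. At most $C\mathcal E$ pairs of particles are within distance $2/n$.*

*(iii) Let $F_\rho=(1-\rho^2\Delta)^{-d}F$. Then $b\sum_\rho\rho^{2\gamma}\|F_\rho\|_{L_2}^2\le C\mathcal E$, where $\rho$ runs over the dyadic numbers in $[1/n,1]$.*

*Proof.* (i) Put $\mathcal H=\frac b2(Q[g]+Ng_>(0))$. The properties of the splitting, and $bN^2n^{-2\gamma}=\beta N$, give $\mathcal H\ge C^{-1}\mathcal E-CN$. It suffices to show that

$$\int e^{-\mathcal H}dx_1\cdots dx_N\ge e^{-CN\log N}, \tag{7}$$

since then $Ee^{\mathcal E/C}\le e^{CN\log N}$.

For $\sigma\ge0$, (7) follows from Jensen's inequality with respect to $f^{\otimes N}$, under which $Q[g]$ has mean $-N\int f\,(g*f)\le0$.

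For $\sigma<0$ we have $\mathcal H\le\frac b2\|R_\gamma F\|_{L_2}^2$. Let $l=\lfloor n\rfloor$ and $y_i=i(1,l,\dots,l^{d-1})/N$, $1\le i\le N$. The Fourier transform of $\sum_i\delta_{y_i}$ equals $N$ on the lattice
$$\{k:\ k\cdot(1,l,\dots,l^{d-1})\equiv0\bmod N\}$$
and vanishes elsewhere. Nonzero vectors of this lattice have length at least $l$. Since $2\gamma>d$, the measure $\sum_i\delta_{y_i}-N\,dx$ has $H^{-\gamma}$ norm at most $CNn^{-\gamma}$.

Transport these points by the flow of $\nabla\Delta^{-1}(1-f)/(1-t+tf)$, $0\le t\le1$ (Moser (1965)). This flow carries $dx$ to $f\,dx$ and acts boundedly on $H^\gamma$. We obtain a configuration with $\mathcal H\le CN$. As $g$ is Hölder continuous, such a bound persists when each point is moved by at most $N^{-C}$. This proves (7).

(ii) We have $\sum_{|k|\le n}|\hat X(k)|^2\le CN\mathcal E$. Let $\Phi\ge0$ be a product Fejér kernel whose order is a small multiple of $n$. Since $X$ is a positive measure, for every $k_0$,

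$$\sum_k\hat\Phi(k-k_0)|\hat X(k)|^2\le\iint\Phi(x-y)\,dX\,dX\le CN\mathcal E .$$

Both claims follow, because $\hat\Phi\ge C^{-1}$ on a ball of radius $n/C$ and $\Phi(z)\ge N/C$ for $|z|\le2/n$.

(iii) The sum $\sum_\rho\rho^{2\gamma}(1+\rho|k|)^{-4d}$ is at most $C|k|^{-2\gamma}$ for $0<|k|\le n$, and at most $Cn^{-2\gamma}(|k|/n)^{-4d}$ for $|k|>n$. Use the definition of $\mathcal E$ in the first range and (ii) in the second. ■

The term $\rho=1$ in (iii) gives

$$|F(\varphi)|\le Cn^{-\gamma}(N\mathcal E)^{1/2}\|\varphi\|_{2d}\le Cn^{-\gamma}\mathcal E\,\|\varphi\|_{2d}. \tag{8}$$

Write $z=x-y$. Let $\Lambda(\rho)=\rho^{-\sigma}$ if $\sigma>0$, and $\Lambda(\rho)=\rho^{-\sigma}\log(e+1/\rho)$ otherwise. We say that a kernel has *size* $a$ if it can be written as $H_1+H_2$, where

$$|\partial^jH_1(x,y)|\le a\Lambda(|z|)|z|^{-|j|}\qquad\text{for }|j|\le4d,$$

and $H_2$ vanishes on the diagonal and satisfies $\|H_2\|_{4d}\le a$. By the form of $g$ near zero, $D_vg$ has size $C\|v\|_{m_0}$ and $D_wD_vg$ has size $C\|v\|_{m_0}\|w\|_{m_0}$.

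Fix a smooth radial function $\vartheta$, equal to one for $|z|\le1/2$ and zero for $|z|\ge1$. The next bound is a simple version of the commutator estimates of Leblé and Serfaty (2018) and Nguyen, Rosenzweig and Serfaty (2022).

**Lemma 2.** *If $H$ has size $a$, then $b|Q[H]|\le Ca\,\mathcal E\log N$.*

*Proof.* Using dilations of $\vartheta$, split $H_1$ into a piece supported in $|z|\le2/n$ and pieces $H^\rho$ supported in $|z|\asymp\rho$, for dyadic $\rho\in[1/n,1]$.

For $|z|\le2/n$ we have $\Lambda(|z|)\le C(g_<(z)+n^\sigma\log N)$. The particle pairs in the first piece are therefore controlled by the definition of $\mathcal E$ and Lemma 1(ii). The terms involving the background contribute at most
$$CabN^2\int_{|z|\le2/n}\Lambda(|z|)\,dz\le CaN\log N.$$

For the other pieces,

$$Q[H^\rho]=\iint\big[(1-\rho^2\Delta_x)^d(1-\rho^2\Delta_y)^dH^\rho\big]F_\rho(x)F_\rho(y)\,dx\,dy .$$

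The bracket is bounded by $Ca\Lambda(\rho)$ and supported in $|z|\le C\rho$. Hence $|Q[H^\rho]|\le Ca\rho^{2\gamma}\|F_\rho\|_{L_2}^2\log N$. The same argument with $\rho=1$ applies to $H_2$. Now sum, using Lemma 1(iii). ■

Let $\mathcal L_v=\sum_iv(x_i)\cdot\nabla_{x_i}$. Define the score

$$U_v=\frac b2\mathcal L_vQ[g]-X(\operatorname{div}v)=\frac b2\sum_{i\ne j}D_vg(x_i,x_j)-X(v\cdot\nabla u_f)-X(\operatorname{div}v),$$

and put

$$\phi_v=-bN\,g*\operatorname{div}(fv),\qquad a_v=\frac b2Q[D_vg]-X(\operatorname{div}v).$$

**Lemma 3.** *Let $v$ and $w$ be deterministic vector fields of class $C^{m_0}$.*

*(i) $E[U_vG]=E[\mathcal L_vG]$ if $G$ is a $C^1$ function of finitely many scores, with polynomially bounded gradient.*

*(ii) $U_v=F(\phi_v)+a_v$ and $|a_v|\le C\|v\|_{m_0}\,\mathcal E\log N$.*

*(iii) $\big|\mathcal L_wU_v-N\int f\,w\cdot\nabla\phi_v\big|\le C\varepsilon^{-2}n^{-\gamma}(\mathcal E/N)\|v\|_{m_0}\|w\|_{m_0}$.*

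*(iv) For all $j\ge1$, $(E|U_v|^j)^{1/j}\le C_j\varepsilon^{-1}\|v\|_{m_0}$ and $E\sup_{\|v\|_m\le1}|U_v|^j\le C_j\varepsilon^{-j}$.*

*Proof.* (i) In the integral defining $EG$, move every particle along the flow of $v$ and differentiate at time zero. For $\sigma<0$ the kernels that occur are bounded. For $\sigma\ge0$ they are bounded by $C(g+C)$, and $g+C$ changes by a bounded factor along the flow. The Gibbs weight thus dominates all polynomial factors, which justifies the differentiation.

(ii), (iii) For $H=g$ and for $H=D_vg$,

$$\mathcal L_wQ[H]=Q[D_wH]-2NF(h),\qquad h(x)=\int H(x,y)\operatorname{div}(fw)(y)\,dy. \tag{9}$$

Indeed, moving both the particles and the background along $w$ produces the derivative $Q[D_wH]$, while moving only the background produces $2NF(h)$.

Taking $H=g$ and using Lemma 2 gives (ii). Taking $H=D_vg$ gives

$$\mathcal L_wU_v-N\int fw\cdot\nabla\phi_v=F(w\cdot\nabla\phi_v)-bNF(h)+\frac b2Q[D_wD_vg]-X(w\cdot\nabla\operatorname{div}v).$$

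Here $h=v\cdot\nabla(g*u)-g*\operatorname{div}(uv)$, with $u=\operatorname{div}(fw)$. Apply (8) to the first two terms and Lemma 2 to the third. The last is at most $CN\|v\|_{m_0}\|w\|_{m_0}$. Since $\varepsilon^{-2}=bN^2=\beta Nn^{2\gamma}$, we get (iii).

(iv) By (i), $EU_v^{2j}=(2j-1)E[U_v^{2j-2}\mathcal L_vU_v]$. Hölder's inequality, (iii) and Lemma 1(i) give the first bound. The second follows by expanding $v$ in a Fourier series, since $U_v$ is linear in $v$ and $m>m_0+d$. ■

Let $v_k=V_k/f$. Direct calculation gives

$$\phi_{v_k}=\varphi_k,\qquad N\int fv_k\cdot\nabla\varphi_l=\delta_{kl},\qquad \|v_k\|_j\le C\varepsilon|k|^{j+\gamma}\quad(j\le m). \tag{10}$$

Put $U=(U_{v_k})_{k\in I}$ and $\mathbf a=(a_{v_k})_{k\in I}$. By Lemma 3(ii),

$$U=S-\theta+\mathbf a. \tag{11}$$

We write $Z\prec z$ if, for some $A$, the bound $(E|Z|^j)^{1/j}\le C_jK^Az$ holds for every $j\ge1$.

**Lemma 4.** *If $\nu\le\nu_0(d,\gamma)$, then $U\prec1$ and $\hat\theta-\theta-U\prec n^{-\gamma}$. Moreover, $U$ can be coupled with a standard normal vector $\zeta$ so that $E|U-\zeta|\le CK^An^{-\gamma}$.*

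*Proof.* Lemma 3 and (10) show that $U\prec1$ and that the matrix $\Sigma_{kl}=\mathcal L_{v_k}U_{v_l}$ satisfies $\Sigma-\mathrm{Id}\prec n^{-\gamma}$.

For a smooth 1-Lipschitz function $h$, the Stein equation $\Delta G(y)-y\cdot\nabla G(y)=h(y)-Eh(\zeta)$ has a solution whose Hessian has Hilbert–Schmidt norm at most one (Chatterjee and Meckes (2008)). By Lemma 3(i),

$$Eh(U)-Eh(\zeta)=E\langle\mathrm{Id}-\Sigma,\nabla^2G(U)\rangle .$$

Kantorovich duality gives the coupling.

By (6) and (8), $\|\tilde f-f\|_m\prec n^{-\gamma}$. Restrict all variables to the event where this norm is at most $\varrho/2$. Then $\|w_k-v_k\|_m\prec\varepsilon n^{-\gamma}$, and the uniform bound in Lemma 3(iv) gives $U_{w_k}-U_{v_k}\prec n^{-\gamma}$. Also,

$$M_{kl}-\delta_{kl}=X((w_k-v_k)\cdot\nabla\varphi_l)+F(v_k\cdot\nabla\varphi_l)\prec n^{-\gamma},$$

$$(B-M\theta)_k=U_{w_k}+X(w_k\cdot\nabla(u_f-u_{f_\theta})).$$

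By (6), it follows that $B-M\theta-U\prec n^{-\gamma}$.

Choose $\nu_0$ so that $K^A\le n^{\gamma/2}$. By Markov's inequality, and since $|\theta|\le CN^{3/2}$, our restriction and the three conditions defining $\hat\theta$ hold outside an event of probability $O(N^{-j})$, for every $j$. On that exceptional event $|\hat\theta-\theta|\le CN^2$. Outside it, $\hat\theta-\theta=M^{-1}(B-M\theta)$. The lemma follows. ■

## 4 Proofs

### 4.1 Proof of (3)

Let $\tau=n^{-\gamma/2}$, and let $\xi$ be uniform on $[-\tau,\tau]^I$ and independent of everything else. Put $\tilde Y=\hat\theta+\xi$.

By Lemma 4, the total variation distance between the laws of $\tilde Y$ and $\theta+\zeta+\xi$ is at most $CK^An^{-\gamma}/\tau$. The distance between the laws of $\theta+\zeta+\xi$ and $\theta+\zeta$ is at most $E|\xi|\le CK^A\tau$.

Complete $\tilde Y$ by independent standard normal coordinates for $|k|>K$. By (6), this simulates (1) with error at most

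$$CK^An^{-\gamma/2}\le Cn^{-\gamma/4}, \tag{12}$$

for every $\nu\le\nu_0$, after decreasing $\nu_0$ if necessary. ■

### 4.2 Concentration of the stress in a log-gas

**Lemma 5.** *Let $\gamma=d/2$. There is $c_1=c_1(d)>0$ such that*

$$E\Big|Q[D_vg]-\frac{c_d}dN\int f\operatorname{div}v\Big|\le CN^{1-c_1}\|v\|_m .$$

*Proof.* Assume $\|v\|_m\le1$. Here $b=\beta$ and $\varepsilon N=\beta^{-1/2}$.

*Step 1: smooth kernels.* For every $k\ne0$ we have $F(\varphi_k)=U_{v_k}-a_{v_k}$. Lemmas 1 and 3, together with (10), give

$$(E|\hat F(k)|^2)^{1/2}\le C|k|^{m_0+d}\log^2N.$$

Let $m_1=m_0+2d+1$, so that $m=2m_1+2$, and put

$$\Xi=1+\Big(\sum_{k\ne0}|k|^{-m_1}|\hat F(k)|\Big)^2 .$$

Then $E\Xi\le C\log^4N$.

Let $J\le N$ be a large integer, and set $\eta=1/J$ and $\ell=\eta^2/2$. Call a quantity *negligible* if its absolute value is at most a constant times

$$\mathcal B=\eta\,\mathcal E\log N+J^A\,\Xi .$$

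By Lemma 2 and by Fourier expansion, the following are negligible:

- $Q[H]$, if $H$ has size $C\eta$;
- $Q[H]+\sum_iH(x_i,x_i)$, if $\|H\|_{2m_1}\le CJ^A$;
- $F(\varphi)$, if $\|\varphi\|_{m_1}\le CJ^A$.

*Step 2: reduction to a shear.* Write $\vartheta_\ell=\vartheta(z/\ell)$. The kernel $(1-\vartheta_\ell)D_vg$ has $C^{2m_1}$ norm at most $CJ^A$ and vanishes on the diagonal. By Taylor's formula,

$$\vartheta_\ell D_vg=-c_d\,\vartheta_\ell\,\frac{z\cdot\nabla v(x)z}{|z|^2}+\text{a kernel of size }C\ell.$$

The scalar part of $\nabla v(x)$ contributes the smooth kernel $-(c_d/d)\vartheta_\ell\operatorname{div}v(x)$. Its value under $Q$ is $(c_d/d)N\int f\operatorname{div}v$ plus a negligible term.

Let $\mathbf e_i$ be the coordinate vectors. Trace-free quadratic forms are spanned by the products $(e\cdot z)(e'\cdot z)$, where $(e,e')$ is one of the orthogonal pairs $(\mathbf e_i,\mathbf e_j)$ or $(\mathbf e_i+\mathbf e_j,\mathbf e_i-\mathbf e_j)$, $i<j$. It remains to bound, for one such pair and for $\|a\|_{m-1}\le C$, the variable

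$$Z=Q[H_a],\qquad H_a(x,y)=a(x)\,\vartheta_\ell\,\frac{(e\cdot z)(e'\cdot z)}{|z|^2}.$$

*Step 3: shearing and resampling.* Choose smooth 1-periodic functions $\chi_0$ and $h_0$, with $j$th derivatives bounded by $C_j\eta^{-j}$, which on $[0,1]$ satisfy:

- $0\le\chi_0\le1-\eta$, $\chi_0$ is supported in $[2\eta,1-2\eta]$, and $\chi_0=1-\eta$ on $[3\eta,1-3\eta]$;
- $|h_0|\le1$, and $h_0(u)=u$ on $[\eta,1-\eta]$.

For $t=\pm\eta^{1/2}$ and a phase $u\in[0,1]$, put

$$\chi(x)=\chi_0(Je'\cdot x+u),\qquad \mathsf Tx=x+t\eta\,a(x)\,h_0(Je'\cdot x+u)\,e .$$

Since $e\cdot e'=0$, the Jacobian of $\mathsf T$ is $1+t\eta h_0\,e\cdot\nabla a=1+O(|t|\eta)$. Thus $\mathsf T$ is a local diffeomorphism homotopic to the identity, and hence a diffeomorphism of $\mathbf T$. It moves points by $O(|t|\eta)$. The image of $\chi f$ under $\mathsf T$ therefore satisfies

$$\mathsf T_\#(\chi f)\le(1-\eta)(1+C|t|\eta)f\le f.$$

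Consequently

$$\pi_0=\frac{f-\mathsf T_\#(\chi f)}{\int(1-\chi)f}$$

is a probability density, bounded by $CJ$. The derivatives of $\chi$, $\mathsf T$, $\mathsf T^{-1}$ and $\pi_0$ up to order $2m_1$ are bounded by $CJ^A$.

The Markov kernel

$$\mathsf K(x,\cdot)=\chi(x)\delta_{\mathsf Tx}+(1-\chi(x))\pi_0$$

preserves $f\,dx$. Apply it independently to all particles. The conditional expectation of the new value of $Q[g]$ is then $Q[g^{\mathsf K}]$, where

$$g^{\mathsf K}(x,y)=\iint g(x'-y')\,\mathsf K(x,dx')\mathsf K(y,dy').$$

Let $P'$ have a bounded density with respect to $P_f$, and let $P''$ be its image under this operation. Relative entropy satisfies

$$\mathrm{KL}(P'|P_f)=\mathrm{KL}(P'|f^{\otimes N})+E_{P'}\Big[\frac\beta2Q[g]+X(\log f)\Big]+\text{const},$$

and likewise for $P''$. By data processing, the first term on the right does not increase on passing to $P''$. Since $\mathrm{KL}(P''|P_f)\ge0$, we obtain

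$$-\mathrm{KL}(P'|P_f)\le E_{P'}\Big[\frac\beta2Q[g^{\mathsf K}-g]+F(\mathsf K\log f-\log f)\Big]. \tag{13}$$

*Step 4: the change in energy.* We average (13) over $u$. Averaging over the position of a partition is a familiar device for Coulomb systems; see Conlon, Lieb and Yau (1988).

The last term in (13) is negligible. Write

$$g^{\mathsf K}=\chi(x)\chi(y)g(\mathsf Tx-\mathsf Ty)+H_0,$$

where $H_0$ collects the terms containing $\pi_0$. Then $\|H_0\|_{2m_1}\le CJ^A$. Since $|g*\pi_0|\le C\log J$, we have $|H_0(x,x)|\le C(1-\chi(x))\log J$. The average of $1-\chi(x)$ over $u$ is $O(\eta)$, so the average of $Q[H_0]$ is negligible.

The kernel
$$(1-\vartheta_\ell)\big[\chi(x)\chi(y)g(\mathsf Tx-\mathsf Ty)-g(z)\big]$$
vanishes on the diagonal and has $C^{2m_1}$ norm at most $CJ^A$. It too contributes a negligible amount.

It remains to consider $|z|\le\ell$. If $\chi(x)\ne0$, the segment from $x$ to $y$ lies in a slab where $h_0(Je'\cdot{}+u)$ is affine, because $J|e'|\ell\le\eta$. Hence

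$$\mathsf Tx-\mathsf Ty=z+t\,a(x)(e'\cdot z)e+t\,R(x,y)z,$$

where the matrix $R$ is $O(\eta)$ and has bounded derivatives up to order $4d$. As $|z|\le\eta$, this gives $|\partial^jR|\le C\eta|z|^{-|j|}$. The derivatives of $\chi(x)\chi(y)\vartheta_\ell$ are bounded by $C|z|^{-|j|}$. Expanding the logarithm and using $t^2=\eta$, we find

$$\vartheta_\ell\big[\chi(x)\chi(y)g(\mathsf Tx-\mathsf Ty)-g(z)\big]=-c_dt\,\chi(x)\chi(y)H_a+(\chi(x)\chi(y)-1)\vartheta_\ell\,g+H',$$

where $H'$ has size $C\eta$, uniformly in $u$.

For fixed $(x,y)$, the product $\chi(x)\chi(y)$ is locally equal to $(1-\eta)^2$, except for a set of phases of measure $O(\eta)$. Its average $\Omega$ therefore satisfies
$$|\partial^j(\Omega-1)|\le C\eta J^{2|j|}\le C\eta|z|^{-|j|}\qquad(|z|\le\ell).$$
After averaging, the right side of the preceding identity is $-c_dtH_a$ plus a kernel of size $C\eta$. Thus (13) yields

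$$tE_{P'}Z\le C\big(\mathrm{KL}(P'|P_f)+E_{P'}\mathcal B\big). \tag{14}$$

*Step 5: conclusion.* If $P_f(tZ>0)>0$, take $P'=P_f(\,\cdot\mid tZ>0)$ and multiply (14) by this probability. Since $x\log(1/x)\le1\le\mathcal B$, we get $E(tZ)_+\le CE\mathcal B$. Using both signs of $t$,

$$E|Z|\le CJ^{1/2}E\mathcal B\le CJ^{1/2}(N/J+J^A)\log^4N .$$

The negligible terms of Step 2 obey the same bound. Take $J=\lceil N^{1/(A+1)}\rceil$ and $c_1=1/(3A+3)$. ■

### 4.3 Proof of (4)

Let $\Psi$ be given by (5) if $\gamma=d/2$, and let $\Psi=0$ if $\gamma>d/2$. We claim that, for some $c_0=c_0(d,\gamma)\in(0,\gamma/(2d)]$,

$$E|S-\theta-\Psi(f)-U|=E|\mathbf a+\Psi(f)|\le CK^AN^{-c_0}. \tag{15}$$

The equality is (11). If $\gamma>d/2$, then $\sigma<0$, and Lemma 3(ii) gives $\mathbf a\prec\varepsilon N=\beta^{-1/2}n^{\sigma/2}$. If $\gamma=d/2$, the bound follows from Lemma 5, (8), (10) and the identity

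$$N\int f\operatorname{div}v_k=N\int(\operatorname{div}V_k)\log f=-\beta^{-1/2}|2\pi k|^{d/2}\int e_k\log f .$$

Put $\Phi(y)=y+\Psi(\max(f_y,\varrho))$. By (6),

$$|\Psi(\max(f_y,\varrho))-\Psi(f)|\le CK^A(\varepsilon|y-\theta|+N^{-10}).$$

Let $\tilde Y=\hat\theta+\xi\in\mathbf R^I$ be as in Section 4.1. Lemma 4 and (15) give $E|S-\Phi(\tilde Y)|\le CK^AN^{-c_0}$. Hence the event
$$\mathcal A=\{|S-\Phi(\tilde Y)|\le N^{-c_0/2}\}$$
has probability at least $1-CK^AN^{-c_0/2}$.

For $y\in\mathbf R^I$, let $\Pi_y$ be the probability measure on configurations proportional to

$$\mathbf 1\{y-\hat\theta\in[-\tau,\tau]^I\}\ \mathbf 1\{|S-\Phi(y)|\le N^{-c_0/2}\}\ e^{\langle y,S\rangle}\,dP_1 .$$

Define it to be $P_1$ if this measure vanishes. The kernel $\Pi$ does not depend on $f$.

Under $P_f$, the conditional law of the configuration given $\tilde Y=y$ and $\mathcal A$ has, with respect to $\Pi_y$, a density proportional to

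$$\exp\{\langle\theta-y,S-\Phi(y)\rangle+X(u_f-u_{f_\theta})\}.$$

The exponent is at most $N^{-c_0/2}|\theta-y|+CN^{-7}$ in absolute value. The total variation distance between the two measures is bounded by a constant times this quantity.

Since $E|\tilde Y-\theta|\le CK^A$, applying $\Pi$ to $\tilde Y$ reproduces $P_f$ with error at most $CK^AN^{-c_0/2}$. By (12), we may replace $\tilde Y$ by the corresponding coordinates of (1). Fix $\nu\le\nu_0$ with $K^A\le N^{c_0/4}$, and take $s_0=m+d+10/\nu$. This proves (4) and completes the proof of Theorem 1. ■

### 4.4 Proof of Theorem 2

We first treat (1) on the torus. The weights and thresholds follow Klemelä and Tsybakov (2004), and the selection rule is that of Lepski (1990). Assume $s_*+\gamma>q+1$.

**The white noise estimator.** Let $y_k=|2\pi k|^\gamma\int e^{-2\pi ik\cdot x}dY(x)$. For $\omega\ge e$, define $t(\omega)$ by $\omega^{t(\omega)}=\varepsilon^{-2}$, and put

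$$\kappa_k(\omega)=\frac1{1+(|2\pi k|/\omega)^{t(\omega)}},\qquad T_\omega=T(1)+\sum_{k\ne0}\kappa_k(\omega)(2\pi ik)^\alpha y_k .$$

The weights equal $(1+\varepsilon^2|2\pi k|^{t(\omega)})^{-1}$, so they increase with $\omega$. Let $\omega$ run over the numbers $e^{j/\log N}\ge e$, with $j$ an integer, for which $t(\omega)\ge2q+1$. There are $O(\log^2N)$ of them.

Put $Z_\omega=T_\omega-ET_\omega$. Its standard deviation $\tau_\omega$, and a bound $\mathsf b_\omega$ for the bias on $\mathcal F_{s,L}$, are given by

$$\tau_\omega^2=\varepsilon^2\sum_{k\ne0}(2\pi k)^{2\alpha}|2\pi k|^{2\gamma}\kappa_k^2,\qquad \mathsf b_\omega^2=L^2\sum_{k\ne0}(2\pi k)^{2\alpha}|2\pi k|^{-2s}(1-\kappa_k)^2 .$$

The first increases with $\omega$ and satisfies $\tau_\omega\le C\varepsilon\omega^q$. The second decreases. With $\lambda_\omega^2=2pq\log\omega$, let

$$\hat\omega=\min\{\omega:\ |T_\omega-T_{\omega'}|\le\lambda_{\omega'}\tau_{\omega'}\text{ for all }\omega'>\omega\}.$$

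Fix $(s,L)$, and put $t_0=2(s+\gamma)$ and $\lambda^2=2p\mu\log\varepsilon^{-1}$. If $t(\omega)\to t_0$, convergence of Riemann sums gives

$$\tau_\omega^2\sim(1-\mu)C_*\varepsilon^2\omega^{2q},\qquad \mathsf b_\omega^2\sim\mu C_*L^2\omega^{2q-t_0},\qquad C_*=\frac{\pi I_\alpha}{t_0\sin\pi\mu}. \tag{16}$$

Choose grid points $\omega_0$ and $\omega_1$ with
$$\omega_0^{t_0}\sim\frac{1-\mu}{\mu}\Big(\frac L{\varepsilon\lambda}\Big)^2,\qquad \omega_1\sim\omega_0\log\log N.$$
Write $\psi=\psi_{s,L}$. Then $\lambda_{\omega_0}\sim\lambda$, $\mathsf b_{\omega_0}+\lambda\tau_{\omega_0}\sim\psi$, $\lambda\tau_{\omega_0}\asymp\psi$ and $\mathsf b_{\omega_1}=o(\psi)$.

On the event $\hat\omega\le\omega_1$,

$$|T_{\hat\omega}-T(f)|\le\mathsf b_{\omega_0}+\lambda_{\omega_0}\tau_{\omega_0}+\max_{\omega_0\le\omega\le\omega_1}|Z_\omega| .$$

In every moment norm the maximum is $O(\tau_{\omega_1}\sqrt{\log\log N})=o(\psi)$.

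If $\hat\omega=\omega>\omega_1$, the predecessor $\omega^-$ of $\omega$ fails the test against some $\omega'\ge\omega$. The mean of $T_{\omega^-}-T_{\omega'}$ is at most $2\mathsf b_{\omega_1}=o(\lambda_{\omega'}\tau_{\omega'})$ in absolute value. Its variance is at most $\tau_{\omega'}^2$, because the weights are ordered. Hence

$$P(\hat\omega=\omega)\le C\omega^{-pq(1-o(1))}\log^2N .$$

Every moment norm of $T_\omega-T(f)$ is $O(\psi(\omega/\omega_0)^q)$. Moreover $\omega\le\omega_0^C$, and $\omega_0$ exceeds a positive power of $N$. Hölder's inequality with a large exponent shows that all $\omega>\omega_1$ together contribute $o(\psi^p)$ to the risk. The maximal risk of $T_{\hat\omega}$ is therefore at most $(1+o(1))\psi^p$.

**Proof of (i).** Here $A$ may also depend on $r$. For large $s_*$, Lemma 4 gives $T(f_{\hat\theta})-T(f)\prec\varepsilon$. Increasing $A$ by one, we see that the interval with centre $T(f_{\hat\theta})$ and half-length $\varepsilon K^A$ contains $T(f)$ outside an event of probability $O(N^{-j})$, for every $j$. Its endpoints are bounded by a power of $N$.

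Compute $T_{\hat\omega}$ from the simulated data of Section 4.1, and let $T_N^*$ be its projection on this interval. When the interval contains $T(f)$, the error is at most $\min(|T_{\hat\omega}-T(f)|,\,2\varepsilon K^A)$. By (12),

$$\mathcal R_{s,L}(T_N^*)\le(1+o(1))\psi^p+C\varepsilon^pK^{pA}n^{-\gamma/4}+o(\varepsilon^p).$$

Choose $\nu$ so small that $K^{pA}n^{-\gamma/4}\to0$, and then take $s_*\ge m+d+r+10/\nu$. Since $\varepsilon=o(\psi)$, this proves (i).

**Proof of (ii).** For some $0<\eta<1/3$ and all large $N$, we have $\mathcal R_{s,L}(T_N)\le((1-3\eta)\psi)^p$. Define a real function $h$ with mean zero by

$$\hat h(k)=C_N\,(-2\pi ik)^\alpha|2\pi k|^{-2s}\frac{(|2\pi k|/\omega_0)^{t_0}}{1+(|2\pi k|/\omega_0)^{t_0}},$$

where $C_N>0$ makes its Sobolev seminorm equal to $L$. The sums evaluated in (16) give $T(h)\sim\psi$ and $\|R_\gamma h\|_{L_2}\sim\varepsilon\lambda$. Also $\sup|h|\to0$, so $f^+=1+(1-\eta)h$ belongs to $\mathcal F_{s,L}$ for large $N$.

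Consider the test that rejects $f=1$ when $|T_N-T(1)|\ge\eta\psi$. By Markov's inequality, its power at $f^+$ is bounded away from zero. By (4), there is a test in model (1) with the same level and power, up to $O(N^{-c})$.

In (1) the two hypotheses are $(1-\eta+o(1))\lambda$ standard deviations apart. By the Neyman–Pearson lemma, the level of that test is eventually at least $e^{-(1-\eta)\lambda^2/2}=\varepsilon^{p\mu(1-\eta)}$.

Take $s_*\ge s_0$ so large that $N^{-c}=o(\varepsilon^{p\mu})$ for all $s\ge s_*$. Then, for large $N$,

$$E_1|T_N-T(1)|^p\ge\tfrac12(\eta\psi)^p\varepsilon^{p\mu(1-\eta)}\ge\varepsilon^{p(1-\mu\eta)} .$$

The function $f=1$ belongs to every class $\mathcal F_{s',L}$. Choosing $s'$ with $q/(s'+\gamma)<\mu\eta/2$ proves (ii). ■

## References

[1] Ameur, Y., Hedenmalm, H. and Makarov, N. (2015). Random normal matrices and Ward identities. *Ann. Probab.* **43** 1157-1201.

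[2] Baddeley, A. and Dereudre, D. (2013). Variational estimators for the parameters of Gibbs point process models. *Bernoulli* **19** 905-930.

[3] Bauerschmidt, R., Bourgade, P., Nikula, M. and Yau, H.-T. (2019). The two-dimensional Coulomb plasma: quasi-free approximation and central limit theorem. *Adv. Theor. Math. Phys.* **23** 841-1002.

[4] Boursier, J. (2021). Optimal local laws and CLT for the circular Riesz gas. arXiv:2112.05881.

[5] Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24** 2384-2398.

[6] Chatterjee, S. and Meckes, E. (2008). Multivariate normal approximation using exchangeable pairs. *ALEA* **4** 257-283.

[7] Conlon, J. G., Lieb, E. H. and Yau, H.-T. (1988). The $N^{7/5}$ law for charged bosons. *Comm. Math. Phys.* **116** 417-448.

[8] Dalalyan, A. and Reiß, M. (2007). Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probab. Theory Related Fields* **137** 25-47.

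[9] Delgadino, M. G., Gvalani, R. and Rosenzweig, M. (2026). Sharp mean-field estimates for diffusive log/Riesz gases in the Hilbert–Schmidt regime. arXiv:2609.02743.

[10] Golubev, G. K., Nussbaum, M. and Zhou, H. H. (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Ann. Statist.* **38** 181-214.

[11] Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* **6** 695-709.

[12] Johansson, K. (1998). On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.* **91** 151-204.

[13] Klemelä, J. and Tsybakov, A. B. (2001). Sharp adaptive estimation of linear functionals. *Ann. Statist.* **29** 1567-1600.

[14] Klemelä, J. and Tsybakov, A. B. (2004). Exact constants for pointwise adaptive estimation under the Riesz transform. *Probab. Theory Related Fields* **129** 441-467.

[15] Leblé, T. and Serfaty, S. (2018). Fluctuations of two dimensional Coulomb gases. *Geom. Funct. Anal.* **28** 443-508.

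[16] Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer, New York.

[17] Lepski, O. V. (1990). One problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454-466.

[18] Moser, J. (1965). On the volume elements on a manifold. *Trans. Amer. Math. Soc.* **120** 286-294.

[19] Nguyen, Q.-H., Rosenzweig, M. and Serfaty, S. (2022). Mean-field limits of Riesz-type singular flows. *Ars Inveniendi Analytica*, Paper No. 4.

[20] Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24** 2399-2430.

[21] Peilen, L. and Serfaty, S. (2025). Local laws and fluctuations for super-Coulombic Riesz gases. Preprint.

[22] Serfaty, S. (2023). Gaussian fluctuations and free energy expansion for Coulomb gases at any temperature. *Ann. Inst. H. Poincaré Probab. Statist.* **59** 1074-1142.

[23] Tsybakov, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* **26** 2420-2469.
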